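# Asymptotically Optimal Locally Private Data Collection for Both Jensen–Shannon Divergence and Mean Squared Error with Many Categories

Claude

*Autonomous unpublished manuscript*

***Abstract*—Sei and Ohsuga optimized their multiple-dummy scheme S2M for the mean squared error (MSE), and stated that the same parameters are optimal for the Jensen–Shannon (JS) divergence. We solve both optimization problems, to first order and in the worst case, over all locally private protocols. We assume $N$ independent and identically distributed participants, a fixed privacy level $\epsilon$, and $F$ categories with $F\to\infty$ and $F=o(\sqrt N)$. The minimax JS divergence is $(\kappa+o(1))F/\sqrt{NJ}$, where $\kappa$ is the value of a one-dimensional Gaussian problem and $J$ is an explicit function of $\epsilon$ and the class of protocols. S2M with a suitable reconstruction is optimal among non-interactive protocols without shared coins, but it is not optimal in general. A new two-round protocol multiplies $J$ by a factor that exceeds 1 for every $\epsilon$ and tends to 4 as $\epsilon$ grows, and no interactive protocol does better. A second reconstruction from the same reports attains the minimax MSE. The results also hold for the Kullback–Leibler and squared Hellinger divergences.**

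***Index Terms*—mobile crowdsensing, local differential privacy, minimax estimation, Jensen–Shannon divergence.**

## I. INTRODUCTION

In mobile crowdsensing, an aggregator estimates how the values sensed by many phones are distributed over $F$ categories. When the aggregator is not trusted, each phone must randomize its value before reporting it.

Sei and Ohsuga [1] proposed S2M for this purpose. A participant reports $s$ categories, among which the true one appears with probability $p$. Their main theorem [1, Theorem V.1] selects

$$s=\max\left(\left\lfloor \frac{F}{1+e^\epsilon}\right\rfloor,1\right),\qquad p=\frac{e^\epsilon s}{F-s+e^\epsilon s} \tag{1}$$

to minimize the MSE, and [1, Theorem V.3] states that this choice also minimizes the JS divergence. Both statements compare S2M only with other instances of S2M. Later work established optimality for the MSE in much larger classes. For the JS divergence, neither the optimal worst-case error nor an optimal protocol was known, to our knowledge.

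We determine both for independent and identically distributed participants, fixed $\epsilon$, $F\to\infty$, and $F=o(\sqrt N)$. The last condition is necessary for the worst-case divergence to tend to zero. Our contributions, all to first order, are as follows.

- We find the minimax JS divergence of non-interactive protocols without shared coins. S2M with (1) attains it when followed by a shrinkage step.
- We propose Two-Round Dummies (TRD), whose worst-case JS divergence is strictly smaller for every $\epsilon>0$. For the same accuracy it needs about 21% fewer participants at $\epsilon=1$, and about 67% fewer at $\epsilon=4$.
- We prove that TRD is optimal among all interactive protocols, including those that query a participant repeatedly.
- We prove that the reports of TRD also give the minimax MSE. One data collection is therefore optimal for both metrics of [1].

Section II sets out the models, and Section III reviews earlier work. Section IV describes TRD. Section V determines its parameters and states the theorems. Section VI evaluates the constants, Section VII discusses the assumptions, and Section VIII concludes. The longer proofs are in the appendices.

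## II. MODELS

### A. Application Model

The true categories $k_1,\dots,k_N\in\{1,\dots,F\}$ are drawn independently from an unknown distribution $\theta$. The aggregator exchanges messages with the participants and outputs an estimate $\widehat\theta$.

In an *interactive* protocol, the aggregator may publish random coins, choose each query from the earlier messages, and return to a participant many times. Let $Y$ be the transcript, including the aggregator's coins. Each message depends only on the history and on its sender's category and coins. The law of $Y$ therefore has the standard product form

$$P(dy\mid k_1,\dots,k_N)=\prod_{u=1}^N f_u(y,k_u)\,\mu(dy). \tag{2}$$

Our lower bounds apply to every protocol of this form.

A protocol is *non-interactive* if every participant independently uses a channel fixed in advance. The channels may differ, but no coins are shared between participants. This class contains S2M.

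### B. Attack Model

As in [1], the aggregator may control all participants except one. The privacy of TRD holds regardless of what the aggregator announces between the rounds. The utility results assume that everyone follows the protocol.

### C. Privacy Metric

**DEFINITION II.1** (local privacy)**.** *A protocol is $\epsilon$-private if changing one $k_u$ changes the probability of every set of transcripts by a factor of at most $e^\epsilon$.*

After a null set is discarded, this means that

$$0<f_u(y,i)\le e^\epsilon f_u(y,j)\quad\text{for all }u,y,i,j. \tag{3}$$

### D. Utility Metric

**DEFINITION II.2** (MSE and divergences)**.** *The MSE is $F^{-1}\sum_i(\widehat\theta_i-\theta_i)^2$. The JS, squared Hellinger, and Kullback–Leibler (KL) divergences are $D(\theta,\widehat\theta)=\sum_i\varphi(\theta_i,\widehat\theta_i)$, where $\varphi(a,b)$ is, respectively,*

$$\frac a2\log\frac{2a}{a+b}+\frac b2\log\frac{2b}{a+b},\qquad(\sqrt a-\sqrt b)^2,\qquad a\log\frac ab-a+b .$$

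Each $\varphi$ is nonnegative, jointly convex, homogeneous of degree one, and continuous for $b>0$. It is nondecreasing in $b$ for $b\ge a$. The first two functions are bounded by the third, so

$$\varphi(a,b)\le\frac{(a-b)^2}{b},\qquad \varphi(a,b)\le b+a\log_+\frac ab. \tag{4}$$

Convexity and homogeneity imply subadditivity, and hence

$$\varphi(a,b+\eta)\le\varphi(a,b)+\eta\qquad(\eta\ge0). \tag{5}$$

For the JS divergence [19] and the Hellinger divergence, $\sqrt\varphi$ is a metric on $[0,\infty)$. In those two cases $\sqrt D$ satisfies the triangle inequality on nonnegative vectors.

### E. Problem

**PROBLEM II.3.** *Determine $\inf\sup_\theta E_\theta D(\theta,\widehat\theta)$, where the infimum is over $\epsilon$-private protocols and estimates that are probability vectors. Denote this value by $\mathcal R_{\rm I}$ for interactive protocols and by $\mathcal R_{\rm NI}$ for non-interactive protocols. Decide whether one data collection can be optimal for both $D$ and the MSE.*

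Unless stated otherwise, limits are taken along an arbitrary sequence with

$$\epsilon\text{ fixed},\qquad F\to\infty,\qquad F/\sqrt N\to0. \tag{6}$$

## III. RELATED WORK

S2M was found independently, under the name subset selection, by Wang et al. [2] and by Ye and Barg [3]. For fixed $F$, Ye and Barg [4] proved that it is asymptotically minimax among non-interactive mechanisms under $\ell_u^u$ loss for $1\le u\le2$. They also observe that the best integer $s$ can be the ceiling instead of the floor in (1), which makes no difference under (6). Park et al. [5] and Pan [6] proved finite-sample optimality for unbiased estimation under squared error. Nam et al. [7] developed a general reduction for optimizing a single private channel. These works do not give the minimax risk for the divergences above.

The argument for [1, Theorem V.3] notes that each term of the JS divergence grows with the error in its category. This does not compare the expected sums for two mechanisms. In addition, the linear estimate can be negative, in which case the divergence is undefined. Theorem V.1(a) below supplies a rigorous asymptotic counterpart.

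Pastore and Gastpar [8] studied the $1/N$ term of the MSE and the KL divergence at a fixed distribution. The worst case is different, because it involves probabilities that shrink with $N$. Without privacy, the minimax KL risk for fixed $F$ is asymptotically $(F-1)/(2N)$ [9]. The slower rate found here is consistent with the principle that total variation governs private estimation [10].

We borrow several ideas. Our node protocol is an extremal mechanism [11] with independent dummies, as in unary encoding [12]. Steinberger [13] uses a first round to tune a private mechanism, and Acharya et al. [14] split the sample to locate large probabilities. The product form (2) and the van Trees argument for the MSE are standard [15], [16], and we claim no novelty for that lower bound. The reduction to a scalar Bayes problem follows the minimax Bayes method of Donoho and Johnstone [17]. Lemma C.3 adapts the entropy method of Csiszár [18].

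## IV. PROPOSED METHOD

Table I lists the constants used throughout. Each depends only on $\epsilon$.

**TABLE I. SYMBOLS**

| Symbol | Value |
|---|---|
| $c,\ r$ | $e^\epsilon-1,\quad 1-e^{-\epsilon}$ |
| $\gamma$ | $(c+r)/4$ if $e^\epsilon\le3$; $\ r(\sqrt{e^\epsilon+1}-1)$ if $e^\epsilon\ge3$ |
| $\gamma'$ | $\min(\gamma,r)$ |
| $J_0,\ J_1$ | $c^2/(4e^\epsilon),\quad\gamma^2$ |
| $\rho$ | $J_1/J_0$ |
| $\omega,\ \pi_+,\ \pi_-$ | $\gamma'/(\gamma+\gamma'),\quad\gamma/c,\quad1-\gamma'/r$ |

If $e^\epsilon\le3$, then $\gamma'=\gamma$ and $\rho=\cosh^2(\epsilon/2)$. If $e^\epsilon\ge3$, then

$$\gamma'=r,\qquad\gamma^2=(c-2\gamma)r,\qquad\rho=4\,\frac{\sqrt{e^\epsilon+1}-1}{\sqrt{e^\epsilon+1}+1}. \tag{7}$$

In both cases $1<\rho<4$.

### A. Analysis of S2M

We first give the motivation. Suppose that $\theta_i$ is observed with Gaussian noise of standard deviation $\sigma$. By homogeneity, its contribution to $D$ is $\sigma$ times the loss in the following problem: estimate $x=\theta_i/\sigma\ge0$ from $x+Z$, where $Z\sim\mathcal N(0,1)$. Define

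$$B(G)=\inf_g E\,\varphi\big(x,g(x+Z)\big)\ \ (x\sim G),\qquad\kappa=\sup_G B(G), \tag{8}$$

where $G$ ranges over compactly supported priors on $[0,\infty)$. Lemma A.1 shows that $0<\kappa\le2$.

Large values of $x$ contribute little, so the hardest distributions have many rare categories. These categories have small total probability. S2M does not use this fact, because it treats all categories alike. TRD identifies the common categories first and then merges them.

### B. The Anonymization Algorithm

Suppose that the aggregator has announced a set $L$ of rare categories. A report consists of a flag and a subset $R\subseteq L$.

**Algorithm 1** Node protocol for a participant with true category $j$

1. Choose the flag $+$ with probability $\omega$ if $j\notin L$, and with probability $\omega(1+\gamma)$ if $j\in L$. Otherwise choose $-$.
2. Put each $i\in L\setminus\{j\}$ in $R$ independently, with probability $\pi_+$ or $\pi_-$ according to the flag.
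3. If $j\in L$, put $j$ in $R$ with probability $e^\epsilon\pi_+/(1+\gamma)$ under the flag $+$, and $\pi_-/(1-\gamma')$ under the flag $-$.
4. Send the flag and $R$.

Let $P_0$ be the law of the report when $j\notin L$. For $i\in L$, define

$$v_i=\begin{cases}c\,\mathbf 1[i\in R]&(\text{flag }+)\\-r\,\mathbf 1[i\notin R]&(\text{flag }-).\end{cases}$$

Under $P_0$, the conditional means of $v_i$ given the two flags are $\gamma$ and $-\gamma'$, and $\omega\gamma=(1-\omega)\gamma'$. It follows that $(1+v_j)P_0$ is a probability measure. It is exactly the law of the report for $j\in L$.

**Example 1.** *Let $e^\epsilon=3$. A participant with a common category sends $(-,\emptyset)$ with probability $1/2$. Otherwise the participant lists each rare category with probability $1/3$. A participant with a rare category sends the flag $+$ with probability $5/6$, and then lists that category with probability $3/5$. Here $1/J_1=9/4$, whereas $1/J_0=3$.*

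### C. The Reconstruction Algorithm

For an S2M report $R$ with parameters (1), put

$$a_i=\frac{\mathbf 1[i\in R]-q}{p-q},\qquad q=\frac{s-p}{F-1}.$$

For a report of Algorithm 1 and $i\in L$, put $d_i=v_i-\gamma$ under the flag $+$, and $d_i=v_i+\gamma'$ under the flag $-$.

The aggregator uses a small $\delta\in(0,1/2)$, a large $A$, and a fraction $\lambda$ given in Section V. It also uses a continuous function $g:\mathbb R\to[1/A,2A\gamma]$ such that

$$E\,\varphi\big(x,g(x+Z)\big)\le\kappa+2/A\qquad(0\le x\le2A\gamma). \tag{9}$$

Such a function exists by Lemma A.1.

**Algorithm 2** Aggregator protocol (TRD)

1. Collect S2M reports from $\lceil\delta N\rceil$ participants. Let $\widetilde\theta_i$ be the average of $a_i$, and announce $L=\{i:\widetilde\theta_i\le A/\sqrt N\}$.
2. Of the remaining $n$ participants, let $n_1=\lfloor\lambda n\rfloor$ use Algorithm 1 and let $n_2=n-n_1$ use S2M.
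3. Put $\sigma_L^2=1/(n_1J_1+n_2J_0)$ and $\sigma_H^2=1/(n_2J_0)$. Summing over the reports of step 2, compute
$$X_i=\sigma_L^2\Big(\sum d_i+J_0\sum a_i\Big)\ \ (i\in L),\qquad X_i=\frac1{n_2}\sum a_i\ \ (i\notin L).$$
4. For the MSE, return $X$.
5. For $D$, put $b_i=\sigma_Lg(X_i/\sigma_L)$ if $i\in L$, and $b_i=\max(X_i,\sigma_H)$ otherwise. Return $\widehat\theta=b/\sum_ib_i$.

If $\lambda=0$, every participant uses S2M and no announcement is needed. Algorithm 2 is then a reconstruction method for S2M.

## V. PARAMETER DETERMINATION

### A. Moments of the Reports

Under (6), $p\to1/2$ and $q\to1/(1+e^\epsilon)$. The indicator in $a_i$ has mean $q+(p-q)\theta_i$. Thus $a_i$ is bounded by a constant, and

$$Ea_i=\theta_i,\qquad\operatorname{Var}a_i=J_0^{-1}\big(1+o(1)+O(\theta_i)\big). \tag{10}$$

Under $P_0$ and given the flag, the variables $d_i$ are independent and centered. Moreover,

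$$E_0d_i^2=\omega\gamma(c-\gamma)+(1-\omega)\gamma'(r-\gamma')=\frac{\gamma\gamma'(c+r-\gamma-\gamma')}{\gamma+\gamma'}=J_1.$$

The last equality uses $c+r=4\gamma$ when $e^\epsilon\le3$, and (7) otherwise. Under $\theta$, the report has law $(1+\sum_{j\in L}\theta_jv_j)P_0$. With $\theta(L)=\sum_{j\in L}\theta_j$, we obtain

$$Ed_i=J_1\theta_i,\qquad\operatorname{Var}d_i=J_1\big(1+O(\theta(L))\big). \tag{11}$$

### B. Optimized Parameters for Both Metrics

Algorithm 1 does not distinguish the common categories from one another, so some participants must continue to use S2M. With $\ell=|L|/F$, TRD takes

$$\lambda=(1-\delta)\,\frac{(\rho\ell-1)_+}{\rho-1}. \tag{12}$$

**Theorem V.1.** *Assume the model of Section II and the limit (6). Let $D$ be the JS, squared Hellinger, or KL divergence, and let $\kappa$ be its constant (8). There are choices $\delta\to0$ and $A\to\infty$, common to the three divergences, for which the following hold.*

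*(a) For non-interactive protocols,*

$$\mathcal R_{\rm NI}=(\kappa+o(1))\frac{F}{\sqrt{NJ_0}}.$$

*This value is attained by S2M with (1), followed by Algorithm 2 with $\lambda=0$.*

*(b) For interactive protocols,*

$$\mathcal R_{\rm I}=(\kappa+o(1))\frac{F}{\sqrt{NJ_1}}.$$

*This value is attained by TRD with (12). In particular, $\mathcal R_{\rm I}/\mathcal R_{\rm NI}\to\rho^{-1/2}<1$.*

*(c) The estimate $X$ from the same run of TRD has worst-case expected MSE $(1+o(1))/(NJ_0)$. Every $\epsilon$-private interactive protocol has worst-case expected MSE at least $(1-o(1))/(NJ_0)$.*

By (10), the value in (c) is also that of S2M with (1). TRD thus retains the MSE of [1] and improves on every reconstruction from S2M in worst-case divergence. Appendix B proves the upper bounds, and Appendix C proves the lower bounds.

**Theorem V.2.** *Algorithm 1 is $\epsilon$-private for every set $L$, and TRD is $\epsilon$-private.*

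*Proof.* Relative to $P_0$, the likelihood of any category belongs to $\{1,e^\epsilon\}$ under the flag $+$, and to $\{e^{-\epsilon},1\}$ under the flag $-$. The ratio of two likelihoods is therefore at most $e^\epsilon$. S2M is $\epsilon$-private by [1, Theorem V.2]. In TRD, each participant reports once, through an $\epsilon$-private channel determined by earlier messages. Hence (3) holds. □

## VI. EVALUATION

Table II compares TRD with the best non-interactive protocol. The entries are limits calculated from Theorem V.1, not simulation results. They are the same for the three divergences because $\kappa$ cancels.

**TABLE II. TRD RELATIVE TO THE BEST NON-INTERACTIVE PROTOCOL**

| $\epsilon$ | 0.5 | 1 | 2 | 4 | 8 |
|---|---|---|---|---|---|
| Worst-case divergence, $\rho^{-1/2}$ | 0.970 | 0.887 | 0.717 | 0.572 | 0.509 |
| Participants for equal divergence, $\rho^{-1}$ | 0.940 | 0.786 | 0.514 | 0.327 | 0.259 |
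| Worst-case MSE | 1 | 1 | 1 | 1 | 1 |

## VII. DISCUSSION

### A. The Empirical Contingency Table

In [1], the target is the empirical distribution $\theta^N$ of the participants. By (4), $ED(\theta^N,\theta)\le F/N=o(F/\sqrt N)$. The expected MSE between $\theta^N$ and $\theta$ is at most $1/(FN)=o(1/N)$. The triangle inequality shows that, under the same sampling model, Theorem V.1 remains true with $\theta^N$ as the target for the JS divergence, the squared Hellinger divergence, and the MSE.

### B. The Number of Categories

The proof of the lower bound in (b) can be applied to any $F'\le F$ categories for which $F'$ satisfies (6). Suppose that $F/\sqrt N$ is bounded away from zero and that $\mathcal R_{\rm I}\to0$. Taking $F'=\lceil\sqrt N\max(\sqrt{\mathcal R_{\rm I}},N^{-1/4})\rceil$ shows that $\mathcal R_{\rm I}$ is at least a constant times $\sqrt{\mathcal R_{\rm I}}$, a contradiction. Thus $F=o(\sqrt N)$ is necessary for a vanishing worst-case divergence.

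### C. Limitations

We have no closed form for $\kappa$, and we obtain $g$ from a minimax theorem. We do not determine the constants for fixed $F$ or for varying $\epsilon$. For one-round protocols with shared coins, our results only place the risk between the values in (a) and (b).

## VIII. CONCLUSION

For fixed privacy and many categories, with $F=o(\sqrt N)$, we have determined the minimax JS divergence to first order. The parameters of Sei and Ohsuga are optimal without interaction or shared coins. One additional round gives a strictly smaller divergence at no first-order cost in MSE, and further interaction gives no more. Finite-sample guarantees and experiments on sensing data remain for future work.

## APPENDIX A
## THE GAUSSIAN PROBLEM

For a probability measure $Q$ on $[0,K]$, let $U(Q)=\inf_{b>0}\int\varphi(x,b)\,Q(dx)$. This functional is concave. By (5) and monotonicity, restricting $b$ to $[\eta,K]$ increases it by at most $\eta$. The restricted functional is weakly continuous. Hence $U$ is bounded and uniformly continuous on the weakly compact set of such measures.

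For a prior $G$ on $[0,K]$, define

$$G_{h,t}(dx)\propto e^{hx-tx^2/2}\,G(dx),\qquad z_G(h)=\int e^{hx-x^2/2}\,G(dx).$$

If $x\sim G$, then $x+Z$ has density $z_G$ relative to $\mathcal N(0,1)$, and the posterior is $G_{x+Z,1}$. Therefore

$$B(G)=E\big[z_G(Z)\,U(G_{Z,1})\big]. \tag{13}$$

Call $G$ *full* if it has a positive density on some interval $[0,K]$ and no mass elsewhere. We will also use the elementary inequality

$$(x-\max(h,\sigma))^2\le(x-h)^2+\sigma^2\qquad(x\ge0,\ \sigma>0). \tag{14}$$

**Lemma A.1.** *We have $0<\kappa\le2$, and $\kappa$ is the supremum of $B(G)$ over full priors. For $K>\eta>0$, there is a continuous $g:\mathbb R\to[\eta,K]$ with $E\varphi(x,g(x+Z))\le\kappa+2\eta$ for all $x\in[0,K]$.*

*Proof.* A prior with two atoms has $B(G)>0$ by (13). The rule $g(h)=\max(h,1)$ gives $\kappa\le2$ by (4) and (14). Since $z_G(h)\le e^{K|h|}$, dominated convergence in (13) shows that $B$ is weakly continuous on priors on $[0,K]$. Full priors are dense among them.

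The average risk is affine and continuous in $G$, which ranges over a compact convex set. It is convex in $g$, which ranges over the convex set of continuous maps into $[\eta,K]$. Under these conditions, Fan's theorem [20] gives $\inf_g\max_G=\max_G\inf_g$. For a fixed $G$, measurable rules can be approximated in probability by continuous rules. Thus the inner infimum on the right is at most $B(G)+\eta\le\kappa+\eta$. □

The next lemma says that a bound on the curvature of the posterior suffices for a lower bound. Nothing needs to be known about the law of $h$.

**Lemma A.2.** *Let $G$ be full and let $\eta>0$. There is $\delta_0\in(0,1]$ with the following property. Let $x\sim G$, and let $P_W$ be its conditional law given an observation $W$. If $h\in\mathbb R$ and $t\in[0,1+\delta_0]$ are functions of $W$ and*

$$E\,\mathrm{TV}(P_W,G_{h,t})\le\delta_0,$$

*then every estimate based on $W$ has expected loss at least $B(G)-\eta$.*

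*Proof.* Suppose that the claim fails along a sequence $\delta_0\to0$. The expected loss is at least $EU(P_W)$, and $EP_W=G$. Along this sequence, therefore,

$$EG_{h,t}\to G\text{ in total variation},\qquad\limsup EU(G_{h,t})\le B(G)-\eta. \tag{15}$$

Put $t'=1+\delta_0$. Draw $x'\sim G_{h,t}$ and an independent $Z$, and set

$$h'=h+(t'-t)x'+\sqrt{t'-t}\,Z.$$

Given $(h,t,h')$, the law of $x'$ is $G_{h',t'}$. Thus $EG_{h',t'}=EG_{h,t}$, and concavity gives $EU(G_{h',t'})\le EU(G_{h,t})$. So (15) also holds for $(h',t')$.

As $h'\to\pm\infty$, the measure $G_{h',t'}$ concentrates at $K$ or at $0$, uniformly for $t'\in[1,2]$. Since $G$ has no atoms, (15) implies that the laws of $h'$ are tight. A subsequential limit $\nu$ satisfies

$$\int G_{h,1}\,\nu(dh)=G,\qquad\int U(G_{h,1})\,\nu(dh)\le B(G)-\eta.$$

The first identity says that $\int e^{hx}z_G(h)^{-1}\nu(dh)=e^{x^2/2}$ for almost every $x\in(0,K)$. By uniqueness of Laplace transforms, $\nu=z_G\cdot\mathcal N(0,1)$. The second inequality now contradicts (13). □

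## APPENDIX B
## PROOF OF THEOREM V.1: UPPER BOUNDS

*Proof.* Fix $\delta$ and a large $A$. Constants $C$ may depend on $\epsilon$ and $\delta$, but not on $A$. All bounds are uniform in $\theta$. Put $z_i=\sqrt N\theta_i$.

**1) Basic estimates.** Both $\sigma_L$ and $\sigma_H$ lie between $(NJ_1)^{-1/2}$ and $C/\sqrt N$, because $n_2\ge\delta n$. By (10) and Chebyshev's inequality,

$$P(i\in L)\le C/z_i^2\ \ (z_i>2A),\qquad P(i\notin L)\le C/A^2\ \ (z_i\le A/2). \tag{16}$$

Consequently,

$$E\theta(L)\le(2A+C/A)F/\sqrt N\to0. \tag{17}$$

Given the first round, (10) and (11) show that $X_i$ is unbiased. Its conditional variance is

$$\sigma_L^2\big(1+o(1)+O(\theta(L))\big)\ \ (i\in L),\qquad\sigma_H^2\big(1+o(1)+O(\theta_i)\big)\ \ (i\notin L). \tag{18}$$

**2) The MSE.** Define

$$\Psi(w)=\frac{\ell}{1+(\rho-1)w}+\frac{1-\ell}{1-w}.$$

Then $\ell\sigma_L^2+(1-\ell)\sigma_H^2=\Psi(n_1/n)/(nJ_0)$. We claim that $\Psi(n_1/n)\le1$. This is immediate if $\rho\ell\le1$ or $\ell=1$. Otherwise, the convex function $\Psi$ equals 1 at both $w=0$ and $w=(\rho\ell-1)/(\rho-1)$, and (12) places $n_1/n$ between these points.

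By (17), (18), and $\sum_i\theta_i=1$, the expected MSE is at most

$$\frac{1+o(1)}{(1-\delta)NJ_0}. \tag{19}$$

**3) The divergence before normalization.** Put $J=J_1$ for the choice (12), and $J=J_0$ for $\lambda=0$. For (12),

$$1+(\rho-1)\lambda\ge(1-\delta)\max(1,\rho\ell)\ge(1-\delta)\rho\ell^2.$$

In both cases we therefore have

$$\ell\sigma_L\le\frac{1+o(1)}{(1-\delta)\sqrt{NJ}}. \tag{20}$$

We divide $E\sum_i\varphi(\theta_i,b_i)$ into four parts.

*Case 1: $i\in L$ and $z_i\le2A$.* Here $x=\theta_i/\sigma_L\le2A\gamma$. The loss is $\sigma_L\varphi(x,g(x+\xi))$, where $\xi=(X_i-\theta_i)/\sigma_L$. Given the first round, $\xi$ is a sum of independent centered terms bounded by $C\sigma_L$.

On the event $\theta(L)\le(F/\sqrt N)^{1/2}$, the variance of $\xi$ tends to 1. The Berry–Esseen theorem then gives convergence to $\mathcal N(0,1)$, uniformly on this event. The event has probability $1-o(1)$ by (17). The function $\varphi(x,g(x+\xi))$ is bounded and jointly continuous on $[0,2A\gamma]\times\mathbb R$. By (9) and (20), these terms contribute at most

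$$\frac{\kappa+2/A+o(1)}{1-\delta}\cdot\frac F{\sqrt{NJ}}.$$

*Case 2: $i\in L$ and $z_i>2A$.* We have $\sigma_L/A\le b_i\le2A\gamma\sigma_L$. The second bound in (4) gives a loss of at most $CN^{-1/2}z_i\log z_i$. By (16), each such category contributes at most $CN^{-1/2}(\log A)/A$.

*Case 3: $i\notin L$ and $z_i\le A/2$.* By (4), (14), and (18), the conditional expected loss is at most $CN^{-1/2}$. By (16), each such category contributes at most $CN^{-1/2}/A^2$.

*Case 4: $i\notin L$ and $z_i>A/2$.* If $X_i\ge\theta_i/2$, the loss is at most $2(\theta_i-b_i)^2/\theta_i$, whose conditional expectation is at most $CN^{-1/2}/z_i$. The event $X_i<\theta_i/2$ has conditional probability at most $C/z_i^2$. On this event, (4) bounds the loss by $CN^{-1/2}z_i\log z_i$. Each such category contributes at most $CN^{-1/2}(\log A)/A$.

Adding the four parts gives

$$ED(\theta,b)\le\frac F{\sqrt N}\left(\frac{\kappa+2/A}{(1-\delta)\sqrt J}+\frac{C\log A}A+o(1)\right). \tag{21}$$

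**4) Normalization.** Let $S=\sum_ib_i$. For the KL divergence,

$$D(\theta,b/S)=D(\theta,b)+1-S+\log S\le D(\theta,b).$$

For the other two divergences, (14), (16), (18), and the range of $g$ give $E(b_i-\theta_i)^2\le CA^2/N$. By homogeneity, (4), and the Cauchy–Schwarz inequality,

$$ED(b,b/S)=E\varphi(S,1)\le E(S-1)^2\le CA^2F^2/N=o(F/\sqrt N).$$

The triangle inequality for $\sqrt D$ and Minkowski's inequality show that (21) also holds for $\widehat\theta=b/S$.

Finally, choose pairs $(\delta,A)$ with $\delta\to0$, and with $A$ growing fast enough that $C(\log A)/A\to0$. Move through these pairs slowly enough that the $o(1)$ terms still vanish for all three divergences. Then (19) and (21) give the upper bounds. □

## APPENDIX C
## PROOF OF THEOREM V.1: LOWER BOUNDS

All estimates below are uniform over protocols. We omit the argument $y$ and write $f_u(\theta)=\sum_i\theta_if_u(i)$ and $\bar f_u=F^{-1}\sum_if_u(i)$. Under $\theta$, the transcript has density $\prod_uf_u(\theta)$.

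### A. Two Properties of Private Transcripts

**Lemma C.1.** *For distributions $\theta,\theta',\theta''$ and participants $u\ne u'$, the variables $f_u(\theta')/f_u(\theta)-1$ and $f_{u'}(\theta'')/f_{u'}(\theta)-1$ are centered and uncorrelated under $\theta$. Moreover, for every transcript,*

$$\frac1F\sum_i\left(\frac{f_u(i)}{\bar f_u}-1\right)^2\le J_0. \tag{22}$$

*Proof.* Replacing the distribution of one or two participants gives another probability law for the transcript. Hence each ratio has mean 1, and so does their product.

For (22), the numbers $f_u(i)/\bar f_u$ have mean 1 and lie in an interval $[a,e^\epsilon a]$. Their variance is at most $(1-a)(e^\epsilon a-1)\le J_0$. □

Fix a distribution $\theta^0$, a set $\mathcal I$ of categories outside its support, and scales $0<\sigma_i\le C/\sqrt N$. Let $x_i$, for $i\in\mathcal I$, be independent with a full prior $G$ on $[0,K]$. With $\mathbf e_i$ the point mass at $i$, put

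$$\theta(x)=\Big(1-\sum_{i\in\mathcal I}\sigma_ix_i\Big)\theta^0+\sum_{i\in\mathcal I}\sigma_ix_i\mathbf e_i. \tag{23}$$

By (6), this is a distribution for large $N$. Define the following functions of $Y$:

$$v_{u,i}=\frac{f_u(i)}{f_u(\theta^0)}-1\in[-r,c],\qquad M_{ij}=\sigma_i\sigma_j\sum_uv_{u,i}v_{u,j}.$$

**Lemma C.2.** *Fix $m$, and let $V\subseteq\mathcal I$ have $m$ elements. The set $V$ may depend on $Y$. Given $Y$ and the coordinates outside $V$, the density of $x_V$ relative to $G^{\otimes m}$ is proportional to*

$$\exp\Big(\sum_{i\in V}h_ix_i-\frac12\sum_{i,j\in V}M_{ij}x_ix_j+e(x_V)\Big),$$

*where the $h_i$ depend only on the conditioning variables and $\sup|e|=O(F/\sqrt N)$ uniformly.*

*Proof.* The likelihood is proportional to $\prod_u(w_u+\Delta_u)$, where

$$w_u=1+\sum_{j\in\mathcal I\setminus V}\sigma_jx_jv_{u,j}=1+O(F/\sqrt N),\qquad\Delta_u=\sum_{i\in V}\sigma_ix_iv_{u,i}=O(N^{-1/2}).$$

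Taylor's formula gives

$$\log(w_u+\Delta_u)=\log w_u+\Delta_u/w_u-\Delta_u^2/2+O(FN^{-3/2}).$$

Sum over $u$. The argument is made for each fixed transcript, so $V$ may depend on it. □

### B. Proof of the Bound in (c)

Put $a=N^{-1/4}F^{-1/2}$. Let $\xi_1,\dots,\xi_F$ be independent with density $a^{-1}\cos^2(\pi\xi/(2a))$ on $[-a,a]$, and let $\theta_i=1/F+\xi_i-\bar\xi$. Since $aF\to0$, we have $f_u(\theta)=(1+o(1))\bar f_u$.

The score for $\xi_i$ is $\sum_u(f_u(i)-\bar f_u)/f_u(\theta)$. By Lemma C.1, its variance $I_i$ satisfies $F^{-1}\sum_iI_i\le(1+o(1))NJ_0$. The van Trees inequality [21] gives

$$E(\widehat\theta_i-\theta_i)^2\ge\frac{(1-1/F)^2}{EI_i+\pi^2/a^2}.$$

Average over $i$, apply Jensen's inequality, and use $a^{-2}=o(N)$. □

### C. Proof of the Bound in (a)

Normalize the density of each report so that $\bar f_u=1$, and let $\bar P_u$ be its law under the uniform distribution. Let $\theta^0$ be uniform on a set $H$ of $\lceil\sqrt F\rceil$ categories. Define $I_i=N^{-1}\sum_uE_{\theta^0}v_{u,i}^2$, and write $w_u=f_u(\theta^0)\in[e^{-\epsilon},e^\epsilon]$. By (22),

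$$\frac1F\sum_{i=1}^FI_i\le\frac1N\sum_u\int\frac{J_0+(1-w_u)^2}{w_u}\,d\bar P_u\le J_0+\frac CN\sum_u\int|w_u-1|\,d\bar P_u.$$

For a uniformly random $H$, (22) gives $E_H(w_u-1)^2\le J_0/|H|$. We can therefore fix $H$ so that $F^{-1}\sum_iI_i\le J_0+o(1)$.

Fix a full prior $G$ and $0<\eta<B(G)$. Use (23) with $\mathcal I$ the complement of $H$ and $\sigma_i=(N(I_i+\eta))^{-1/2}$.

Given $x$, the variables $v_{u,i}^2$ are bounded and independent over $u$. Their means differ from those under $\theta^0$ by $O(F/\sqrt N)$. Chebyshev's inequality gives $P(M_{ii}>1)=o(1)$, uniformly in $i$.

Apply Lemma C.2 with $V=\{i\}$, and then Lemma A.2 with $W=(Y,(x_j)_{j\ne i})$ and $t=\min(M_{ii},1)$. By homogeneity, category $i$ has Bayes risk at least $\sigma_i(B(G)-\eta)$ for large $N$. Jensen's inequality gives

$$\sum_{i\notin H}\sigma_i\ge\frac{(1-o(1))F}{\sqrt{N(J_0+\eta)}}.$$

Let $\eta\to0$ and take the supremum over $G$, using Lemma A.1. □

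### D. Proof of the Bound in (b)

Use (23) with $\theta^0=\mathbf e_F$, $\mathcal I=\{1,\dots,F-1\}$, and $\sigma_i=\sigma=(NJ_1)^{-1/2}$. Then $|M_{ij}|\le M_0:=c^2/J_1$.

The diagonal entries of $M$ can exceed 1, so Lemma A.2 cannot be applied directly. We will find blocks on which the excess affects only the sum of the coordinates. The following lemma shows that such an excess is harmless.

**Lemma C.3.** *Let $m\ge2$, $0\le\alpha\le M_0$, and $T=\sum_{i=1}^mx_i$. Suppose that the density of $P$ relative to $G^{\otimes m}$ is proportional to*

$$\exp\Big(\sum_ih_ix_i-\frac t2\sum_ix_i^2-\frac\alpha2T^2+e(x)\Big),\qquad|e|\le1.$$

*Then there is $\tau$ such that the marginals of $P$ satisfy*

$$\frac1m\sum_i\mathrm{TV}(P_i,G_{h_i-\tau,t})\le\sqrt{\frac{\log(C_1\sqrt m)}{2m}},\qquad C_1=\exp(2+128M_0K^2).$$

*Proof.* Let $Q_\tau=\bigotimes_iG_{h_i-\tau,t}$. The mean $E_{Q_\tau}T$ is continuous, bounded, and nonincreasing in $\tau$. Hence $\tau=\alpha E_{Q_\tau}T$ has a unique solution. Write $Q=Q_\tau$ and $\bar T=E_QT$. Then

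$$dP/dQ\propto\exp\big(-\alpha(T-\bar T)^2/2+e(x)\big).$$

We claim that $Q(|T-\bar T|\le16K)\ge m^{-1/2}$. Let $\varsigma\le K\sqrt m$ be the standard deviation of $T$. If $\varsigma\le8K$, Chebyshev's inequality gives a probability of at least $3/4$.

Suppose that $\varsigma>8K$. The Berry–Esseen bound holds with constant at most 1 [22]. Thus the distribution function of $(T-\bar T)/\varsigma$ is within $K/\varsigma$ of the normal one. It follows that

$$Q(|T-\bar T|\le8K)\ge\frac{16K}{\varsigma\sqrt{2\pi e}}-\frac{2K}\varsigma\ge\frac K\varsigma\ge m^{-1/2}.$$

The claim implies $dP/dQ\le C_1\sqrt m$. Because $Q$ is a product measure,

$$\sum_iKL(P_i\|Q_i)\le KL(P\|Q)\le\log(C_1\sqrt m).$$

Pinsker's and Jensen's inequalities complete the proof. □

Fix a full prior $G$ and $\eta>0$, and take $\delta_0$ from Lemma A.2. Fix $m$ so large that the bound in Lemma C.3 is at most $\delta_0/2$.

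**1) An inequality for every transcript.** The function

$$\Phi(v,\beta)=(v-\beta)^2-(c-2\gamma)v$$

is jointly convex. Table I and (7) give

$$\Phi(0,\gamma)=\Phi(c,\gamma)=\Phi(-r,-\gamma')=J_1,\qquad\Phi(0,-\gamma')\le J_1.$$

Hence $\Phi\le J_1$ on $[0,c]\times\{\gamma\}$ and on $[-r,0]\times\{-\gamma'\}$.

For participant $u$, let $a=\min_jf_u(j)/f_u(F)$. Write $a=w+(1-w)e^{-\epsilon}$ with $w\in[0,1]$. By (3), every $v_{u,i}$ belongs to

$$[a-1,\,e^\epsilon a-1]=w[0,c]+(1-w)[-r,0].$$

With $\beta_u=w\gamma-(1-w)\gamma'$, convexity gives

$$(v_{u,i}-\beta_u)^2\le J_1+(c-2\gamma)v_{u,i}\qquad\text{for all }i. \tag{24}$$

**2) Typical categories.** Let $\bar v_i=N^{-1}\sum_uv_{u,i}$. Each $v_{u,i}$ differs from $f_u(i)/f_u(\theta(x))-1$ by $O(F/\sqrt N)$. Given $x$, the latter variables are bounded, centered, and uncorrelated by Lemma C.1. Thus $E|\bar v_i|=O(F/\sqrt N)$.

Call $i$ *typical* if $(c-2\gamma)\bar v_i\le\delta_0J_1$. This property depends only on $Y$, and the expected fraction of atypical categories is $o(1)$.

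For a set $V$ of typical categories, let $v_{u,V}$ be the average of $v_{u,i}$ over $i\in V$. Then

$$\operatorname{tr}M_V-\frac{\mathbf 1^\top M_V\mathbf 1}{|V|}=\sigma^2\sum_u\sum_{i\in V}(v_{u,i}-v_{u,V})^2\in[0,\,(1+\delta_0)|V|]. \tag{25}$$

The upper bound follows from (24), because replacing $v_{u,V}$ by $\beta_u$ can only increase the sum of squares.

**3) Homogeneous blocks.** Put $\zeta=1/(3m^2K^2)$. Choose $m'\ge m$ with $(M_0+2)/(m'-1)\le\zeta$. Divide $[-M_0,M_0]$ into finitely many intervals of length at most $\zeta$.

By the pigeonhole principle and Ramsey's theorem, there is a number $m''$, independent of $N$, with the following property. Any $m''$ typical categories contain $m'$ categories whose diagonal entries of $M$ lie in one interval and whose off-diagonal entries lie in one interval.

On such a set, let $\alpha_0$ be the average off-diagonal entry, and let $t_0+\alpha_0$ be the average diagonal entry. Since $M$ is positive semidefinite, $\alpha_0\ge-M_0/(m'-1)\ge-\zeta$. The left side of (25) equals $(m'-1)t_0$, so $0\le t_0\le1+\delta_0+\zeta$. Put

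$$\alpha=\max(\alpha_0,0),\qquad t=\min(t_0,1+\delta_0).$$

Any $m$ of these categories form a block $V$ on which

$$\big|M_{ij}-t\,\mathbf 1[i=j]-\alpha\big|\le3\zeta\qquad(i,j\in V). \tag{26}$$

Remove such blocks one at a time, by a fixed rule, until fewer than $m''$ typical categories remain. The resulting disjoint blocks are functions of $Y$. The expected fraction of categories outside the blocks is $o(1)$.

**4) Conclusion.** For a block $V$, condition on $Y$ and on the coordinates outside $V$. By (26), the quadratic form in Lemma C.2 differs from $t\sum_{i\in V}x_i^2+\alpha(\sum_{i\in V}x_i)^2$ by at most 1. For large $N$, the conditional law of $x_V$ therefore satisfies the assumptions of Lemma C.3.

Draw $I$ uniformly from $\mathcal I$, independently of $(x,Y)$, so that $x_I\sim G$. If $I$ belongs to a block, let $W$ consist of $I$, $Y$, and the coordinates outside that block. Take $h=h_I-\tau$, together with the value $t$ of the block. If $I$ belongs to no block, let $W=(I,Y)$ and $h=t=0$. For large $N$, the conditional law $P_W$ of $x_I$ satisfies

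$$E\,\mathrm{TV}(P_W,G_{h,t})\le\delta_0/2+o(1)\le\delta_0.$$

Since $\widehat\theta_I$ is a function of $W$, Lemma A.2 gives

$$ED(\theta(x),\widehat\theta)\ge(F-1)\,\sigma\,E\varphi(x_I,\widehat\theta_I/\sigma)\ge\frac{(F-1)(B(G)-\eta)}{\sqrt{NJ_1}}.$$

The worst-case risk is at least this Bayes risk. Let $\eta\to0$ and take the supremum over full priors, using Lemma A.1. This proves (b) and completes the proof of Theorem V.1. □
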